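# Enforcing the Honeycomb Inequalities of the Mixed General Routing Problem: Extended Formulations and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting-plane algorithms for the Mixed General Routing Problem search for violated Honeycomb inequalities heuristically. We show how to enforce all the Honeycomb inequalities whose coefficients need no sequential lifting, with no bound on their size or on the number of components they divide. For directed instances, and for instances without R-odd vertices, they all follow from one explicit linear program of polynomial size. With $t$ R-odd vertices the size is multiplied by $2^{t/2}$, and a factor $2^{\Omega(t)}$ is unavoidable in the worst case. For arbitrary instances and fixed $\varepsilon>0$, we give a polynomial-time algorithm that either cuts off a given point with a valid inequality or certifies that the point satisfies all these inequalities, and all the Honeycomb$_{02}$ inequalities, within a factor $1-\varepsilon$.

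**Key Words:** Polyhedral Combinatorics, General Routing Problem, Rural Postman Problem, Honeycomb Inequalities, Separation, Extended Formulations.

## 1 Introduction

The *Mixed General Routing Problem* (MGRP) asks for a cheapest closed walk in a mixed graph that covers prescribed arcs, edges and vertices. Its special cases include the undirected, directed and mixed Rural Postman Problems. The required elements form several connected components, and a tour must join these components while respecting parity. The K-C inequalities (Corberán & Sanchis, 1994) and the more general Honeycomb inequalities (Corberán & Sanchis, 1998) describe how these two requirements interact.

Corberán, Mejía & Sanchis (2002) gave conditions under which the Honeycomb inequalities, and their asymmetric Honeycomb$_{02}$ variant, induce facets of the MGRP polyhedron. They also found them useful in computation. Their separation routines, like those of Corberán, Letchford & Sanchis (2001) on which they are based, are heuristic and divide one component, or one group of merged components, at a time. Letchford (1997) separated a subclass of the related path-bridge inequalities exactly; see also Theis (2005) for the undirected problem. We know of no published method with a guarantee for the Honeycomb family as a whole.

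This paper studies whether the lower bound given by the whole family can be reached efficiently. For that purpose it is enough to enforce other valid constraints that imply the family, as Letchford (2000) did for comb inequalities in planar graphs. The distinction can matter, since the separation of combs themselves is NP-hard in general (Finet & Drouin-Touchette, 2026).

Let $m$ be the number of links, $p$ the number of required components, $t$ the number of R-odd vertices and $E$ the set of required edges. Throughout, Honeycomb inequalities have the explicit coefficients of section 3; coefficients obtained by sequential lifting are not covered. We prove the following.

- A linear relaxation of size $O(2^{t/2}p^3m)$ implies every Honeycomb inequality. Another, of size $O(2^{|E|}p^3m)$, also implies every Honeycomb$_{02}$ inequality. In particular, on directed graphs both families can be enforced exactly in polynomial time (theorem 1).
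- Size $2^{\Omega(t)}$ is necessary in the worst case, even if the inequalities need only hold within a fixed factor greater than $3/4$ (theorem 2).
- On every instance, and for every fixed $\varepsilon>0$, both families can be enforced within a factor $1-\varepsilon$ in polynomial time (theorem 3). This yields a lower bound on the optimal tour cost that is at least $1-\varepsilon$ times the bound given by the full families (theorem 4).

Our variables are related to the flow and precedence variables used for the Traveling Salesman Problem (Wong, 1980; Gouveia & Pires, 1999; Sarin, Sherali & Bhootra, 2005) and to Martin's (1991) formulation for spanning trees. We also use the union of polyhedra of Balas (1985) and local variables in the style of Sherali & Adams (1990). The contribution lies in the particular relaxations and in the proofs that they imply the inequalities.

Sections 2 and 3 introduce the notation and the inequalities. Section 4 presents the extended formulations and the lower bound on their size. Section 5 presents the approximation scheme.

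## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected, loopless mixed graph with $m$ links (edges and arcs) and nonnegative integer costs. Following Corberán, Mejía & Sanchis (2002), we assume that the usual transformation has been applied, so that all vertices and edges are required. The vertex sets $V_1,\dots,V_p$ of the components formed by the required links are the *R-sets*. We assume $p\ge2$.

A vertex is *R-odd* if it meets an odd number of required links. We write $V_{\rm odd}$ for the set of these vertices and $t=|V_{\rm odd}|$. A set $S\subseteq V$ is *R-even* if $|S\cap V_{\rm odd}|$ is even. Every R-set is R-even, and so is a symmetric difference of R-even sets.

Let $x^R$ be the incidence vector of the required links. A vector $x\in\mathbb Z_+^{E\cup A}$ is a *semitour* if $x+x^R$ is the incidence vector of a tour. The vertices of odd degree in a semitour are exactly the R-odd ones. MGRP($G$) denotes the convex hull of the semitours. A *linear relaxation* is a linear system in $x$ and additional variables whose projection on $x$ contains MGRP($G$). Its *size* is the number of variables and constraints.

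Each link with ends $u,v$ has two *traversals*, $(u,v)$ and $(v,u)$. Let $D$ be the set of all traversals. A vector $y\in\mathbb R_+^D$ *orients* $x$ if, for every link, the values of its two traversals add up to its value in $x$. It is *proper* if it vanishes on the traversals opposed to the direction of an arc. Following a tour, and discarding one passage through each required link, gives a proper integer orientation of its semitour.

The traversals leaving and entering $S$ form the sets $\delta^+(S)$ and $\delta^-(S)$. We write $\delta(S)$ both for their union and for the corresponding set of links, and we put
$$\partial y(S)=y(\delta^+(S))-y(\delta^-(S)).$$
This quantity is additive in $S$, so $\partial y$ is a vector indexed by $V$. Finally, $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

## 3 Honeycomb and Honeycomb$_{02}$ inequalities

A *configuration* consists of:

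- a partition of $V$ into *classes* $W_1,\dots,W_K$, each a nonempty union of R-sets;
- a partition of each class into nonempty R-even sets, called *nodes*;
- a tree $T$ on the nodes, no edge of which joins two nodes of the same class.

For $a=(u,v)\in D$, let $P_a$ be the path of $T$ from the node containing $u$ to the node containing $v$, and let $d_a$ be its number of edges. We call $a$ a *chord* if its ends lie in different nodes of the same class. In that case $d_a\ge2$. Put
$$c_a=d_a-2\,[a\text{ is a chord}].$$
The two traversals of a link have the same nonnegative coefficient, which we assign to the link. The *Honeycomb inequality* of the configuration is
$$cx\ge2(K-1). \tag{1}$$

For $e\in T$, let $S_e\subset V$ be the union of the nodes on one side of $e$. This set is R-even, and $a\in\delta(S_e)$ if and only if $e\in P_a$.

We omit the further conditions used in the facet proofs. Family (1) therefore contains every Honeycomb inequality of Corberán, Mejía & Sanchis (2002) that has no sequentially lifted ("type III") links. The K-C inequalities arise when $T$ is a path, its two end nodes form one class, and every other node is a class by itself.

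As an example, take the R-sets $\{u,v\},\{w\},\{w'\}$ with no R-odd vertices, and give value $1/2$ to the six arcs along the path $u,w,w',v$. This point satisfies the connectivity inequalities. Taking that path as $T$ gives $cx=3<4$.

A *02-configuration* is a configuration with $K\ge2$ in which $W_2,\dots,W_K$ are single nodes, called *inner nodes*, and every node of $W_1$ is a leaf of $T$ with one of two labels. Let $O$ and $I$ be the unions of the leaves with each label, and let $N=V\setminus W_1$. For $a=(u,v)$ put
$$c^{02}_a=c_a+2[u\in O,\,v\in I]-[u\in O]+[v\in O]. \tag{2}$$
An edge of $T$ is *inner* if it joins two inner nodes. If $\bar d_a$ is the number of inner edges of $P_a$, then
$$c^{02}_a=\bar d_a+\begin{cases}2&\text{if $a$ goes from $N$ to $O$,}\\ 1&\text{if $a$ joins $I$ and $O\cup N$, in either direction,}\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

An arc receives the coefficient of its forward traversal. An edge of $G$ lies inside a class, so its two traversals have the same coefficient. Hence $c^{02}x=c^{02}y$ for every proper orientation $y$ of $x$. The *Honeycomb$_{02}$ inequality* is
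$$c^{02}x\ge2(K-1). \tag{4}$$
This family contains the Honeycomb$_{02}$ and K-C$_{02}$ inequalities of the paper cited above.

## 4 Extended formulations

Call $b\in\mathbb Z^V$ *admissible* if $b_v$ is odd exactly at the R-odd vertices and $b(V_i)=0$ for every $i$. Then $b(S)$ is even for every R-even set $S$. We first treat orientations with a fixed imbalance $\partial y=b$.

The idea is to mark one visit to each R-set and to record, in a vector $h^{ij}$, the part of the walk from mark $i$ to mark $j$. The system $F(b)$ has variables $y,h^{ij}\in\mathbb R_+^D$, $g^i\in\mathbb R^V$ and $\lambda_{ij}\in\mathbb R$. Its constraints, for $i,j,l\in\{1,\dots,p\}$, are:

$$\partial y=b \tag{5}$$
$$h^{ii}=0,\qquad h^{ij}+h^{ji}=y\quad(i\ne j) \tag{6}$$
$$h^{il}\le h^{ij}+h^{jl} \tag{7}$$
$$\partial h^{ij}=g^i-g^j+\lambda_{ij}b \tag{8}$$
$$g^i(V_j)=[i=j]. \tag{9}$$

Its size is $O(p^3m)$.

**Lemma 1** *If $y$ is an integer orientation of a semitour and $b=\partial y$ is admissible, then $y$ extends to a solution of $F(b)$.*

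**Proof:** Shrink every R-set, keeping loops. The directed multigraph $y$ becomes connected and balanced, so it has an Euler circuit, which we start at $V_1$. For each $i$, choose $\tau_i$ such that the circuit is at $V_i$ after $\tau_i$ steps. Let $f^i$ count the traversals used in those steps. Let $\chi$ be the unit vector of some vertex of $V_1$, and put
$$\lambda_{ij}=[\tau_i>\tau_j],\qquad h^{ij}=f^j-f^i+\lambda_{ij}y,\qquad g^i=\chi-\partial f^i.$$
The $\tau_i$ are distinct, so $h^{ij}\ge0$ and (6) and (8) hold. Constraint (7) follows from $\lambda_{il}\le\lambda_{ij}+\lambda_{jl}$. Finally, $\partial f^i(V_j)=[j=1]-[j=i]$, which gives (9). ♦

The next lemma is the core of the argument. It treats configurations whose tree cuts carry no imbalance.

**Lemma 2** *If a configuration has $b(S_e)=0$ for every $e\in T$, then every solution of $F(b)$ satisfies $cy\ge2(K-1)$.*

**Proof:** Choose one R-set in each class. When a node appears as a superscript, it stands for the index of the R-set chosen in its class. By (9),
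$$g^B(V)=1\ \text{ for every node }B,\qquad \sum_B g^B(B)=K. \tag{10}$$
For a traversal $a$ with $P_a=(B_0,\dots,B_d)$, define
$$\varphi_a=\sum_{s=1}^d h_a^{B_{s-1}B_s},\qquad \psi_a=\sum_{s=1}^d h_a^{B_sB_{s-1}}.$$
Adjacent nodes belong to different classes, so (6) gives $\varphi_a+\psi_a=d_ay_a$.

For an ordered pair $(B,B')$ of adjacent nodes, let $S_{BB'}$ be the side of the edge $BB'$ that contains $B$. The term $h_a^{BB'}$ associated with this pair occurs in $\varphi_a$ when $a$ leaves $S_{BB'}$, and in $\psi_a$ when $a$ enters it. By (8) and the hypothesis,
$$\sum_a(\varphi_a-\psi_a)=\sum_{(B,B')}\partial h^{BB'}(S_{BB'})=\sum_{(B,B')}\bigl(1-g^B(S_{B'B})-g^{B'}(S_{BB'})\bigr).$$
For fixed $B$, the sets $S_{B'B}$ partition $V\setminus B$. If $T$ has $\nu$ nodes, (10) shows that the last sum equals
$$2(\nu-1)-2\sum_B\bigl(1-g^B(B)\bigr)=2(K-1).$$
We obtain the identity
$$cy-2(K-1)=2\sum_a\bigl(\psi_a-[a\text{ is a chord}]\,y_a\bigr).$$
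Every $\psi_a$ is nonnegative. If $a$ is a chord, then $B_d$ and $B_0$ are in the same class, and (7) and (6) give
$$\psi_a\ge h_a^{B_dB_1}+h_a^{B_1B_0}=y_a.$$
Hence every term on the right of the identity is nonnegative. ♦

**Lemma 3** *If $b$ is admissible, every solution of $F(b)$ satisfies $cy\ge2(K-1)$ for every configuration.*

**Proof:** We use induction on the number of nodes. The case of one node is trivial. Primes refer to the smaller configuration built in each case.

a) *Some node has two neighbours in the same class.* Replace these two neighbours by their union and identify the resulting parallel edges. This gives a configuration with the same classes. No distance increases, and a chord either remains a chord or gets coefficient zero. Thus $c\ge c'$, and the induction hypothesis applies.

b) *Case (a) does not apply, and $b(S_e)\ne0$ for some $e\in T$.* Every chord now has $d_a\ge3$. Since $b(S_e)$ is even, (5) gives $y(\delta(S_e))\ge2$. Unite the classes of the two ends of $e$, and contract every edge of $T$ between these two classes. The result is a configuration with $K-1$ classes, in which $d_a\ge d'_a+[e\in P_a]$. We claim that
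$$c_a\ge c'_a+[e\in P_a]\qquad\text{for every }a.$$

- If $a$ is not a chord, then $c_a=d_a$ and $c'_a\le d'_a$.
- If $a$ is a chord and $d'_a>0$, then it is a chord of both configurations.
- If $a$ is a chord and $d'_a=0$, then $c_a\ge1$ and $c'_a=0$.

The claim holds in all three cases. Therefore $cy\ge c'y+y(\delta(S_e))\ge2(K-2)+2$.

c) *Neither (a) nor (b) applies.* Then lemma 2 gives the result. ♦

**Lemma 4** *If $b$ is admissible, every solution of $F(b)$ satisfies $c^{02}y\ge2(K-1)$ for every 02-configuration.*

**Proof:** Suppose that an inner edge $e$ has $b(S_e)\ne0$. By (3), contracting $e$ lowers $c^{02}y$ by $y(\delta(S_e))\ge2$, and it lowers $K$ by one. By induction, we may therefore assume that $b(S_e)=0$ for every inner edge.

For an inner node $B$, let $O_B\subseteq O$ and $I_B\subseteq I$ be the unions of the leaves of each label adjacent to $B$. Our assumption gives $b(B\cup O_B\cup I_B)=0$. Since $b(B)=0$, it follows that $b(I_B)=-b(O_B)$. Put
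$$Z=\{B: b(O_B)>0\},\qquad \sigma=\sum_{B\in Z}b(O_B).$$
Then $\sigma\ge b(O)$. Also $\sigma\ge2|Z|$, because each $b(O_B)$ is even.

Add the nodes of $Z$ to the class $W_1$, and contract all edges of $T$ inside the enlarged class. This gives a configuration with $K-|Z|$ classes, distances $d'$ and Honeycomb coefficients $c'$. Define $\pi\in\mathbb Z^V$ to be $1$ on $O_B$ and $-1$ on $I_B$ for $B\in Z$, and $0$ elsewhere. We claim that every $a=(u,v)$ satisfies
$$c_a+2[u\in O,\,v\in I]\ge c'_a+\pi_u-\pi_v. \tag{11}$$

The value of $\pi$ changes only across contracted edges, and by at most one across each. Thus $\pi_u-\pi_v\le d_a-d'_a$. This proves (11) unless $a$ is a chord with $d'_a=0$. In that case both ends of $a$ lie in leaves adjacent to nodes of $Z$. Then $\pi_u-\pi_v\le2[u\in O,\,v\in I]$ and $c_a\ge0=c'_a$, so (11) holds again.

Multiply (11) by $y_a$ and sum over $a$. Using $\sum_v\pi_vb_v=2\sigma$, equation (2) and lemma 3, we obtain
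$$c^{02}y\ge c'y+2\sigma-b(O)\ge2(K-|Z|-1)+\sigma\ge2(K-1).\qquad ♦$$

**Theorem 1** *Every MGRP instance has*

*(a) a linear relaxation of size $O(2^{t/2}p^3m)$ that implies all inequalities (1), and*

*(b) a linear relaxation of size $O(2^{|E|}p^3m)$ that implies all inequalities (1) and (4).*

*Each can be written down in time polynomial in its stated size bound.*

**Proof:** Let $\mathcal B$ be a finite set of admissible vectors. For each $b\in\mathcal B$, take a variable $\theta_b\ge0$ and a separate copy of $F(b)$, in which the right-hand sides of (5) and (9) are multiplied by $\theta_b$. Write $y^b$ for the vector $y$ of this copy. Require that $\sum_b\theta_b=1$ and that $\sum_by^b$ orient $x$.

If $\theta_b>0$, dividing the copy by $\theta_b$ and applying lemma 3 gives $cy^b\ge2(K-1)\theta_b$. This also holds if $\theta_b=0$, because $c\ge0$. Summing over $b$ gives (1). If every $y^b$ is required to be proper, lemma 4 gives (4) in the same way. By lemma 1, it remains to choose $\mathcal B$ so that every semitour has a suitable integer orientation with imbalance in $\mathcal B$.

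(a) Fix a pairing of the R-odd vertices in which each pair lies inside an R-set. Let $\mathcal B$ consist of the $2^{t/2}$ vectors that take the values $+1,-1$ on each pair, in either order, and vanish elsewhere. Given a semitour, add a dummy edge for each pair. All degrees become even, so the multigraph has a balanced orientation. Deleting the dummy edges leaves an orientation with imbalance in $\mathcal B$.

(b) Require every $y^b$ to be proper. Let $\mathcal B$ consist of the vectors $-\partial z$, where $z$ ranges over the $2^{|E|}$ proper integer orientations of $x^R$. These vectors are admissible. The proper orientation of a semitour obtained by following its tour has one of them as its imbalance. ♦

The disjunction in (a) resembles the covering by bipartitions that Faenza et al. (2015) use for perfect matchings. Matchings also show that the exponential factor is needed. We use the following theorem of Braun & Pokutta (2015), which strengthens that of Rothvoss (2017). For fixed $0<\eta<1$ and even $n$, consider the matrix with entries $|M\cap\delta(U)|-1+\eta$, indexed by the perfect matchings $M$ and the odd vertex sets $U$ of the complete graph on $n$ vertices. Its nonnegative rank is $2^{\Omega(n)}$.

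**Theorem 2** *Fix $0\le\varepsilon<1/4$. For every even $t\ge4$ there is an instance with $t+2$ vertices, $t$ of them R-odd, for which every linear relaxation implying $cx\ge(1-\varepsilon)\,2(K-1)$ for all K-C inequalities has size $2^{\Omega(t)}$.*

**Proof:** We may assume $\varepsilon>0$. Let $V=Q\cup\{u,v,w,w'\}$ with $|Q|=t-2$. Join $u$ by a required edge to every vertex of $Q\cup\{v\}$, and add a non-required arc for every ordered pair of distinct vertices. The R-odd vertices are those of $Q\cup\{u,v\}$.

For a perfect matching $M$ of $Q$, let $x^M$ consist of one arc for each pair of $M$, together with the directed path $u,w,w',v$. The required edges close each of these pieces into a circuit through $u$, so $x^M$ is a semitour.

For an odd set $U\subset Q$, the nodes
$$U\cup\{u\},\quad\{w\},\quad\{w'\},\quad(Q\setminus U)\cup\{v\},$$
in this order, define a K-C inequality with $K=3$. It satisfies
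$$cx^M-4(1-\varepsilon)=|M\cap\delta(U)|-1+4\varepsilon.$$

Suppose that a relaxation with $q$ inequalities implies all these weakened inequalities, and fix an extension of each $x^M$ to a solution of it. By Farkas' lemma, the slack above is a nonnegative constant plus a nonnegative combination of the $q$ slacks of the relaxation. The constant and the multipliers depend only on $U$ (Yannakakis, 1991). The matrix with $\eta=4\varepsilon$ thus has nonnegative rank at most $q+1$. ♦

## 5 An approximation scheme for arbitrary instances

By theorem 2, no linear program of polynomial size can serve for all instances. We use instead a relaxation that depends on the point to be separated and has exponentially many parity constraints.

**Theorem 3** *For every fixed $0<\varepsilon<1$ there is a deterministic polynomial-time algorithm which, given an MGRP instance and a rational vector $x^*$, either returns a valid inequality for MGRP($G$) violated by $x^*$, or correctly reports that $x^*$ satisfies all inequalities (1) and (4) with right-hand side $(1-\varepsilon)\,2(K-1)$.*

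The inequality returned need not be a Honeycomb inequality.

The proof occupies sections 5.1 to 5.5. Its plan is to collect two units of the left-hand side for each class. A class crossed at least four times obtains them from its own boundary. A class crossed only twice either obtains them in the same way, or can be merged with a neighbour, in which case a parity constraint supplies them. At some stage within a bounded number of rounds of merging, few classes remain to be merged.

### 5.1 The relaxation

Let $k=\lceil6/\varepsilon\rceil$, and let $r$ be a constant, depending only on $k$, to be chosen in section 5.3.

First check that $x^*\ge0$ and that $x^*(\delta(W))\ge2$ for every nonempty proper union $W$ of R-sets. If either check fails, return the violated inequality. Otherwise let $\mathcal N$ be the family of those unions with $x^*(\delta(W))\le2k$. In the graph with shrunk R-sets, they define cuts of at most $k$ times the minimum weight. There are $O(p^{2k})$ such cuts (Karger & Stein, 1996), and for fixed $k$ they can be listed in deterministic polynomial time (Nagamochi, Nishimura & Ibaraki, 1997).

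A *state* of $W\in\mathcal N$ is either the symbol $\star$ or a *list*. A list is a nonnegative integer vector $s$ on the traversals in $\delta(W)$ with $s(\delta^+(W))=s(\delta^-(W))\le k$. A *pattern* $\omega$ assigns states to at most $r$ members of $\mathcal N$. A traversal is *listed* in $\omega$ if it has a positive entry in one of the lists of $\omega$. The number of patterns is polynomial.

For each pattern, take variables $\mu_\omega\ge0$ and $y^\omega\in\mathbb R_+^D$, subject to the following constraints.

**C1)** $\mu_\emptyset=1$, and $y^\emptyset$ is a proper orientation of $x$.

**C2)** If $\omega$ assigns fewer than $r$ states and none to $W\in\mathcal N$, then $(\mu_\omega,y^\omega)$ is the sum of $(\mu_{\omega'},y^{\omega'})$ over the extensions $\omega'$ of $\omega$ by a state of $W$.

**C3)** $y^\omega(\delta^+(S))=y^\omega(\delta^-(S))\ge\mu_\omega$ for every nonempty proper union $S$ of R-sets.

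**C4)** If $\omega$ assigns the list $s$ to $W$, then $y_a^\omega=s_a\mu_\omega$ for all $a\in\delta(W)$. If it assigns $\star$ to $W$, then $y^\omega(\delta^-(W))\ge k\mu_\omega$.

**C5)** If $a=(u,v)$ is listed in $\omega$ and $|S\cap(V_{\rm odd}\triangle\{u,v\})|$ is odd, then
$$y^\omega(\delta(S))-[a\in\delta(S)]\,\mu_\omega\ge\mu_\omega.$$

In particular, C5 gives
$$y^\omega(\delta(S))\ge2\mu_\omega\quad\text{if $S$ is R-even and $\delta(S)$ contains a traversal listed in $\omega$.} \tag{12}$$

To see that this is a relaxation, let $y$ be the orientation of a semitour obtained from its tour. Give $W\in\mathcal N$ the list $y|_{\delta(W)}$ if $y(\delta^-(W))\le k$, and the state $\star$ otherwise. Put $(\mu_\omega,y^\omega)=(1,y)$ if $\omega$ agrees with these states, and $(0,0)$ if not. Then C1–C4 hold. So does C5, because removing one copy of $a$ leaves a multigraph whose set of odd vertices is $V_{\rm odd}\triangle\{u,v\}$.

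The system can be separated in polynomial time. We check nonnegativity, C1, C2 and C4 directly. For C3 we check balance at each R-set and compute a minimum cut. For C5 we compute a minimum odd cut (Padberg & Rao, 1982), whose weights are nonnegative by C4.

For rational polyhedra of polynomial facet complexity, optimization and separation are polynomially equivalent (Grötschel, Lovász & Schrijver, 1988). We can therefore optimize over the projection on $x$, and hence separate from it. If $x^*$ lies outside the projection, we return a separating inequality.

From now on, fix a solution of C1–C5 with $x=x^*$ and a configuration with $K\ge2$. We must show that the corresponding inequality holds within a factor $1-\varepsilon$. The constructions below belong to the analysis only.

### 5.2 Local expressions

Let $\Xi$ be the set of all assignments of states to the classes $W_1,\dots,W_K$, where a class outside $\mathcal N$ always receives $\star$. The lists of different classes need not agree with each other. A pattern $\omega$ on these classes has an indicator function $1_\omega$ on $\Xi$.

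Consider formal expressions $f_0+\sum_af_ay_a$ whose coefficients lie in the linear span of these indicators. Define a linear functional $\mathbb E$ on them by
$$\mathbb E[1_\omega]=\mu_\omega,\qquad \mathbb E[1_\omega y_a]=y_a^\omega.$$
This is well defined. Indeed, the indicators of the patterns without $\star$ form a basis of the span. The other indicators reduce to this basis through the relations $1_\omega=\sum_{\omega'}1_{\omega'}$, and C2 imposes the same relations on the variables.

An expression is *local* if all its coefficients can be determined by inspecting, adaptively, the states of at most $r$ classes. The possible outcomes of such an inspection are patterns that partition $\Xi$. Hence $\mathbb E$ of a local expression is a sum over these outcomes. In the term for outcome $\omega$, the constant $1$ is replaced by $\mu_\omega$ and $y$ is replaced by $y^\omega$.

We shall bound $\mathbb E$ only by writing an expression as a sum of local ones and checking each outcome. For example, if $f\ge0$ is local, then $\mathbb E[f]\ge0$ and $\mathbb E[fy_a]\ge0$.

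### 5.3 The shrinking procedure

Given an assignment in $\Xi$, call a class *heavy* if its state is $\star$. In a 02-configuration, $W_1$ is declared heavy whatever its state. We group the classes into *clusters*, starting with one cluster for each class. Heavy classes are never merged, and all other clusters are *light*.

The *boundary list* of a light cluster $X$ is a multiset of traversals in $\delta(X)$. Each traversal takes its multiplicity from the list of the class that contains its end in $X$. If $\omega$ fixes the states in $X$, then C4 says that $y^\omega$ on $\delta(X)$ equals $\mu_\omega$ times the boundary list. If also $\mu_\omega>0$ and $X\ne V$, then C3 says that this list has equally many entering and leaving members, at least one of each.

A traversal $a$ is *short* if exactly one edge of $P_a$ joins different clusters. This can be decided from the clusters of the two ends of $a$. A light cluster $X$ is *deficient* if

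- its boundary list has exactly two members, counted with multiplicity, and
- one of them is short and also belongs to the boundary list of another light cluster $Y$.

The first such traversal, in a fixed order, is the *witness* of $X$, and the corresponding $Y$ is the *parent* of $X$.

Fix one bit for each class and each of $k$ rounds. In a round, every cluster takes the bit of its lowest-numbered class. Each deficient cluster with bit 0 whose parent has bit 1 is then absorbed by its parent. Clusters with the same parent are absorbed one at a time, in the order of their lowest classes.

Each absorption is a *merge* $M=(X,Y)$, where $Y$ is the parent as enlarged so far. Let $T_M$ be the set of edges of $T$ between $X$ and $Y$, and let $S_M$ be the symmetric difference of the sets $S_e$ with $e\in T_M$. The sets $T_M$ are pairwise disjoint. Each $S_M$ is R-even, and
$$a\in\delta(S_M)\iff|P_a\cap T_M|\text{ is odd}.$$

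The procedure is local. A light cluster of $q$ classes has at most $2kq$ traversals in its boundary list. Its parent, and every cluster of which it is the parent, contain the other end of one of them. By induction on the rounds, cluster sizes are bounded by a function of $k$. So is the number of states needed to determine the cluster of a given class, the merges that formed it, whether it is deficient, and the clusters reached by its boundary list. We choose $r$ large enough to determine these data, including the states of all classes involved, for any four given classes at once.

**Lemma 5** *The bits and a stage of the procedure can be chosen so that the number $n$ of clusters, the number $\Delta$ of deficient clusters and the merges made up to that stage satisfy*
$$\mathbb E[\Delta]\le\frac{4(K-1)}k,\qquad \mathbb E\Bigl[\sum_My(\delta(S_M))\Bigr]\ge2\,\mathbb E[K-n].$$

**Proof:** Let $n_j$ and $\Delta_j$ be the values after $j$ rounds. Counting each cluster at its lowest class writes them as sums of local indicators. The indicator of $W_1$ in $n_j$ is identically 1, so $\mathbb E[n_k]\ge1$.

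With independent uniform bits, a deficient cluster is absorbed with probability $1/4$. Thus $n_j-n_{j+1}$ and $\Delta_j/4$, averaged over the bits, are the same function on $\Xi$. By linearity, the average of $\sum_{j<k}\mathbb E[\Delta_j]$ is at most $4(K-1)$. The first inequality therefore holds for some bits and some $j$.

For a merge $M=(X,Y)$, the path of the witness of $X$ has exactly one edge in $T_M$. Hence (12) applies to $S_M$ in every outcome that determines $M$. Index the merges by their round and by the lowest class of $X$. This writes $\sum_M\bigl(y(\delta(S_M))-2\bigr)$ as a sum of local expressions, each with nonnegative $\mathbb E$. Since there are $K-n$ merges, the second inequality follows. ♦

We fix these bits and this stage. We shall also use
$$k\,\mathbb E\bigl[\,[W_i\text{ has state }\star]\,\bigr]\le y^\emptyset(\delta^-(W_i)). \tag{13}$$
For $W_i\in\mathcal N$ this follows from C2 and C4. For $W_i\notin\mathcal N$ it follows from C3 and $x^*(\delta(W_i))>2k$.

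### 5.4 Honeycomb inequalities

Put $w_a=0$ if the ends of $a$ lie in the same cluster, $w_a=1$ if $a$ is short, and $w_a=2$ otherwise.

**Lemma 6** *The following inequality holds:*
$$cx^*\ge\mathbb E\Bigl[\sum_My(\delta(S_M))+\sum_aw_ay_a\Bigr].$$

**Proof:** Fix $a$. For each merge $M$ with $a\in\delta(S_M)$, *mark* the first edge of $P_a$ in $T_M$. If the ends of $a$ lie in different clusters, also mark the first and the last edge of $P_a$ that join different clusters. The number of marked edges is
$$w_a+\sum_M[a\in\delta(S_M)].$$

If $a$ is a chord, we *reserve* two unmarked edges of $P_a$, as follows.

- If $P_a$ leaves the cluster that contains its ends, reserve the first and the last edge joining different clusters.
- Otherwise, let $M=(X,Y)$ be the merge that first places all of $P_a$ in one cluster. The path meets both $X$ and $Y$, and its two ends lie in the same one of them. So $|P_a\cap T_M|$ is positive and even, and none of these edges is marked. Reserve the first two.

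Consequently, $c_a-w_a-\sum_M[a\in\delta(S_M)]$ counts the edges of $P_a$ that are neither marked nor reserved. Whether an edge $e$ has this property is determined by the clusters of the ends of $a$ and of $e$, together with the merges that formed them. The count is therefore a sum of nonnegative local functions. Multiply it by $y_a$, apply $\mathbb E$ and sum over $a$. ♦

We now distribute the weights $w_a$. For a light cluster $X$ and $a\in\delta(X)$, the *share* of $X$ in $a$ is $1/2$ if $a$ is short and its other end lies in a light cluster. Otherwise the share is $1$. The shares in $a$ add up to at most $w_a$.

The *income* of $X$ is the sum of its share times $y_a$, over the distinct traversals $a$ in its boundary list. In $\sum_aw_ay_a$ minus the total income, the coefficient of each $y_a$ is a nonnegative local function.

The income of a cluster, counted at its lowest class, is local. We claim that, for a light cluster $X\ne V$, its value in an outcome $\omega$ is at least
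$$\bigl(2-[X\text{ is deficient}]\bigr)\,\mu_\omega. \tag{14}$$
This is clear if $\mu_\omega=0$, so suppose $\mu_\omega>0$. If the boundary list has at least four members, the income is at least $2\mu_\omega$. Otherwise the list has exactly two members, and the income is at least $\mu_\omega$. In that case it is less than $2\mu_\omega$ only if one member is short and reaches a light cluster $Y$. By C4, this traversal also belongs to the boundary list of $Y$, so $X$ is deficient. This proves the claim.

Let $H$ be the number of heavy classes. There are $n-H-[V\text{ is a cluster}]$ light clusters different from $V$, and the last indicator is local. Lemmas 5 and 6, together with (14), give
$$cx^*\ge\mathbb E\bigl[2(K-n)+2(n-H-1)-\Delta\bigr]\ge\Bigl(1-\frac2k\Bigr)2(K-1)-2\,\mathbb E[H].$$
Every traversal entering a class has $c_a\ge1$, so (13) gives $k\,\mathbb E[H]\le cx^*$. Hence
$$cx^*\ge\frac{k-2}{k+2}\,2(K-1)\ge(1-\varepsilon)\,2(K-1).$$

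### 5.5 Honeycomb$_{02}$ inequalities

Add $1/2$ to the coefficient of every traversal leaving $W_1$, and subtract $1/2$ from that of every traversal entering $W_1$. By C3, this does not change the product with $y^\emptyset$. By (3), the new coefficients are $\bar d_a+\gamma_a$, where
$$\gamma_a=\begin{cases}1/2&\text{from $O$ to $N$, and from $N$ to $I$,}\\ 3/2&\text{from $N$ to $O$, and from $I$ to $N$,}\\ 1&\text{between $O$ and $I$,}\\ 0&\text{otherwise.}\end{cases}$$

Since $W_1$ is heavy, every $T_M$ consists of inner edges. As before, mark one edge of $P_a$ for each merge with $a\in\delta(S_M)$. Also mark the first and the last *inner* edge of $P_a$ that join different clusters, and let $\bar w_a\in\{0,1,2\}$ be the number of edges marked in this second way. These edges are determined by the clusters of the first and the last inner node of $P_a$. Counting the unmarked inner edges as in lemma 6 gives
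$$c^{02}x^*\ge\mathbb E\Bigl[\sum_My(\delta(S_M))+\sum_a(\bar w_a+\gamma_a)y_a\Bigr]. \tag{15}$$

For a cluster $X\subseteq N$, let $O_X$ and $I_X$ be the unions of the leaves of each label adjacent to $X$. We call them the *leaf sets* of $X$; they are R-even. We distribute $\bar w_a+\gamma_a$ according to the ends of $a$:

- *Two clusters in $N$.* Here $\bar w_a=w_a$, and we use the shares of section 5.4.
- *A cluster and one of its own leaf sets.* The cluster gets $\gamma_a$.
- *A cluster in $N$ and a leaf set of another cluster.* Here $\bar w_a+\gamma_a\ge3/2$. The cluster gets $1$ and the leaf set gets $1/2$.
- *Two different leaf sets.* Here $\bar w_a+\gamma_a\ge1$, and each gets $1/2$.

The income of a light cluster $X$ now consists of its shares on its boundary list, plus the amount received by its leaf sets, namely
$$\tfrac12\,y\bigl(\delta(O_X)\setminus\delta(X)\bigr)+\tfrac12\,y\bigl(\delta(I_X)\setminus\delta(X)\bigr).$$
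The income is again local, and the undistributed part of each coefficient is local and nonnegative.

We check (14). All shares of $X$ are at least $1/2$. So the only case to consider is that $\mu_\omega>0$, that $X$ is not deficient, and that its boundary list has one entering and one leaving traversal. Each of the two has share at least 1, unless it goes from $O_X$ to $X$ or from $X$ to $I_X$.

Suppose that the entering traversal comes from $O_X$. If the leaving traversal returns to $O_X$, their shares add up to $1/2+3/2=2$. If it does not, (12) gives
$$y^\omega\bigl(\delta(O_X)\setminus\delta(X)\bigr)\ge\mu_\omega,$$
so $O_X$ supplies the missing $\mu_\omega/2$. The same argument, with $I_X$, applies to a traversal from $X$ to $I_X$. This proves (14).

Let $H$ now be the number of heavy inner nodes, so that there are $n-H-1$ light clusters. From (14), (15) and lemma 5,
$$c^{02}x^*\ge\Bigl(1-\frac2k\Bigr)2(K-1)-2\,\mathbb E[H].$$
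Every traversal entering an inner node has $\bar d_a+\gamma_a\ge1/2$, so (13) gives $k\,\mathbb E[H]\le2c^{02}x^*$. Therefore
$$c^{02}x^*\ge\frac{k-2}{k+4}\,2(K-1)\ge(1-\varepsilon)\,2(K-1).$$
This completes the proof of theorem 3. ♦

### 5.6 The overall algorithm

The basic constraints of the MGRP are the nonnegativity, connectivity, R-odd cut and balanced-set inequalities. They can be separated in polynomial time (see Corberán, Mejía & Sanchis, 2002). The first three families have the form $\alpha x\ge\beta$ with $\alpha\ge0$. The balanced-set inequalities are homogeneous in $x+x^R$.

Let $LB$ be the minimum cost of $x+x^R$ subject to the basic constraints and to all inequalities (1) and (4). No procedure that only adds inequalities from these families can give a better bound. Let $OPT$ be the optimal tour cost.

**Theorem 4** *For every fixed $0<\varepsilon<1$ and every MGRP instance, a number $z$ with $(1-\varepsilon)LB\le z\le OPT$ can be computed in polynomial time.*

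**Proof:** We use the ellipsoid method with an incomplete separation routine, as in Carr et al. (2000). For an integer $z$, apply the method to the polyhedron of those $x\in\text{MGRP}(G)$ for which $x+x^R$ costs at most $z$. At each point, test the cost bound and the basic constraints, and then apply theorem 3. Every cut produced is valid. In polynomial time, we either prove that $z<OPT$ or find a point that passes all the tests.

Binary search gives an integer $z$ such that $z-1<OPT$ has been proved and some point $x$ passes the tests for $z$. Since the costs are integers, $z\le OPT$. Put
$$x'=\frac{x+x^R}{1-\varepsilon}-x^R.$$
This vector satisfies the balanced-set inequalities by homogeneity. Since $x'\ge x/(1-\varepsilon)$, it also satisfies the other basic constraints and all inequalities (1) and (4). Hence $LB\le z/(1-\varepsilon)$. ♦

## 6 Conclusions

The Honeycomb inequalities with explicit coefficients can be enforced without searching for their configurations. On directed graphs, and when there are no R-odd vertices, a linear program of size $O(p^3m)$ implies all of them. In general, the worst-case size needed is $2^{\Theta(t)}$ up to polynomial factors. On every instance, the bound given by these and the Honeycomb$_{02}$ inequalities can be reached within any fixed relative error in polynomial time.

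The degree of that polynomial grows very quickly with $1/\varepsilon$, and we have made no computational experiments. We have not settled whether exact enforcement is possible in polynomial time on arbitrary mixed instances. By theorem 2, such a method could not consist of a single linear program of polynomial size.
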